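# A Complete Linear Description for Time-Variant Generators That Start and Stop Within One Ramp of Minimum Output, and an Exact Algorithm for Convex Hull Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex hull prices minimize uplift payments and can be computed by linear programming once the convex hull of each generator is known. With both ramp-up and ramp-down limits, this hull has been available in general only through extended formulations, such as the one with $O(T^3)$ variables that Yu, Guan, and Chen built for the Midcontinent ISO (MISO). In this paper, we describe it completely in the original variables, for every horizon $T$. Capacities, ramp rates, min-up/-down times, and convex piecewise linear costs may all vary by the hour. We assume that there is no max-up time limit, and that the start-up and shut-down limits lie between the minimum output and one ramp step above it. The hull is then given by the min-up/-down time inequalities and one closed-form family of exponential size. MISO's max-up time limit can be included with $O(T)$ additional variables, and arbitrary start-up and shut-down limits with $O(T^2)$. The inequalities are separated by a minimum-cost flow, which yields a finite algorithm for exact convex hull prices.

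**Index Terms.** Convex hull pricing, ramping polytope, unit commitment.

## Nomenclature

The generator index $i$ is omitted unless needed. Intervals $[t,k]$ consist of integers.

*A. Sets and Dimensions*

- $T$: number of periods.
- $N$: number of pieces in a cost function.
- $\mathcal X$: feasible set of a generator.
- $Q_{tk}$: set of dispatches for the ON interval $[t,k]$.

*B. Parameters*

- $\underline P_t,\overline P_t$: minimum and maximum output.
- $V^u_t,V^e_t\ge0$: ramp-up and ramp-down limits from period $t-1$ to $t$.
- $\overline V^u_t,\overline V^e_t$: output limits if $t$ is the first, respectively last, period of an ON interval.
- $L_t,\overline L_t,\ell_t$: min-up, max-up, and min-down time of an interval beginning at $t$.
- $C_t$: convex piecewise linear production cost, with slopes $H_t^1,\dots,H_t^N$.

*C. Decision Variables*

- $x_t,u_t$: output and on/off status.
- $v_t,e_t$: indicators that an ON, respectively OFF, interval begins at $t$.
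- $f$: production cost over the horizon.
- $y_{tk},z_{tk}$: indicators that $[t,k]$ is an ON, respectively OFF, interval.

## I. Introduction

Day-ahead electricity markets in the United States are cleared by solving a unit commitment problem. This problem is not convex, so a uniform price usually leaves some generators preferring a schedule other than the assigned one. The independent system operator (ISO) compensates them through uplift payments. Convex hull prices make the total uplift as small as possible [2], [3]. They are dual variables of a linear program in which every generator is represented by its convex hull [4].

Two lines of work describe that hull. The first stays in the original output and commitment variables. Without ramping between consecutive ON periods, the hull is known [5]–[8]. With ramping, Damcı-Kurt et al. [9] settled two periods, one ramping direction at a time. Pan and Guan treated both directions for up to three periods [10]. For general horizons they treated special cases, with only one direction or with a ramp rate equal to the operating range or half of it [11]. Recent studies add further two-period hulls and valid inequalities [12], [13]. To our knowledge, no complete description has been published for both directions with a general horizon and ramp rate, even for constant parameters.

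The second line introduces a copy of the outputs for every possible ON interval [14]–[16]. Yu, Guan, and Chen [1] extended it to three features of the MISO market: hourly parameters, flexible min-up/-down times, and max-up times. Their formulation has $O(T^3)$ variables per generator and took hours to solve on MISO data. They therefore insert it only for selected generators, by an iterative method that can stop short of the exact price. Benders decomposition [17] is exact, but it obtains its cuts from a linear program of the same cubic size.

In this paper, we complete the first line of work for the generator model of [1], under a common condition on start-up and shut-down limits. Our contributions are the following.

1. We give the convex hull, production cost included, in the variables $(f,x,u,v,e)$ (Theorem 2). The generator must have no max-up time limit and must start and stop within one ramp step of its minimum output, as stated in condition (S) below. In the inequalities that do not involve the cost, the nonzero output coefficients are $\pm1$ and alternate in sign.
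2. We cover the remaining generators of [1] without copies of the outputs. Under (S), max-up times require at most $8T$ additional variables (Theorem 3). Without (S), the $O(T^2)$ interval indicators suffice (Theorem 1).
3. We separate the inequalities in strongly polynomial time and obtain an algorithm that ends at an exact convex hull price (Theorem 4). For a linear-cost generator satisfying (S), we also identify which inequalities pricing needs. If the price crosses the marginal cost $K$ times, those with at most $K+1$ output variables are enough (Theorem 5).

The proofs use classical ideas. Lemma 1 is the local optimality test of discrete convex analysis [18]. The structure behind Lemma 2 has been used to aggregate storage devices as generalized polymatroids [19]. Lemma 3 is a lattice argument in the manner of Topkis [20], and Lemma 4 is a greedy transportation rule in the manner of Hoffman [21]. The resulting formula is related to the Lovász extension [22] and to the envelope of summed start-up costs in [23].

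Section II states the pricing problem and the generator model. Section III removes the output copies, and Section IV removes the interval indicators. Section V presents the pricing algorithm, Section VI gives examples, and Section VII concludes.

## II. Convex Hull Pricing and the Generator Model

### A. Uplift payments

The ISO minimizes total cost subject to the generators' constraints and the system constraints $\sum_iE_ix_i\ge p$. We assume this problem is feasible, with optimal value $Z^*$. For $\gamma\ge0$, let $Z^i(\gamma)$ be the largest profit of generator $i$ at the prices $E_i^\intercal\gamma$. The uplift payment defined in [1], [3] equals

$$U(\gamma)=Z^*-\mathcal L(\gamma),\qquad \mathcal L(\gamma)=\gamma^\intercal p-\sum_iZ^i(\gamma).$$

A *convex hull price* is a maximizer of $\mathcal L$. These maximizers are the optimal dual vectors of the linear program $(P)$ obtained by replacing each $\mathcal X_i$ with $\operatorname{conv}(\mathcal X_i)$.

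*Remark 1.* Suppose some hulls in $(P)$ are replaced by polyhedral relaxations and the optimal value does not change. The relaxed dual function is then at most $\mathcal L$ and has the same maximum. Hence every optimal dual vector of the relaxed program is a convex hull price.

### B. The generator

A *commitment* divides $[1,T]$ into alternating ON and OFF intervals, each of which must be admissible. Let $1\le L_t\le\overline L_t$ and $\ell_t\ge1$, and put

$$r_t=\min\{t+L_t-1,T\},\qquad d_t=\min\{t+\overline L_t-1,T\}.$$

An ON interval $[t,k]$ is admissible if $r_t\le k\le d_t$. An OFF interval $[t,k]$ is admissible if $k\ge\min\{t+\ell_t-1,T\}$. The generator has *no max-up time limit* if $d_t=T$ for all $t$.

Let $\overline P_s^{tk}$ be the smallest applicable output limit in period $s$ of $[t,k]$. The limit $\overline P_s$ always applies, $\overline V_t^u$ applies at $s=t$, and $\overline V_k^e$ applies at $s=k$. The set $Q_{tk}$ consists of all $q\in\mathbb R^T$ that vanish outside $[t,k]$ and satisfy

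$$\underline P_s\le q_s\le\overline P_s^{tk}\quad(t\le s\le k),\qquad -V_s^e\le q_s-q_{s-1}\le V_s^u\quad(t<s\le k).\tag{1}$$

ON intervals with $Q_{tk}=\emptyset$ are discarded.

A point $(f,x,u,v,e)$ belongs to $\mathcal X$ if $(u,v,e)$ records a commitment, $x$ is a sum of one dispatch for each of its ON intervals, and $f\ge\sum_{s:u_s=1}C_s(x_s)$. The total cost is $f$ plus a linear function of $(u,v,e)$. Time-dependent start-up and shut-down costs are addressed in Remark 3.

Our convention gives $v_1=u_1$ and $e_1=1-u_1$. Initial conditions enter through the parameters of period 1. Taking $\overline V_1^u=\overline P_1$ and $\overline V_T^e=\overline P_T$ removes the limits at the ends of the horizon. Fixing some $u_t$ to 0 or 1, as in a must-run offer, selects a face of the hull.

## III. A Formulation Without Output Copies

This section places no restriction on the start-up and shut-down limits. For $\pi\in\mathbb R^T$ and $\omega\in\{0,1\}$, define the best profit on one ON interval:

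$$h_{tk}(\pi,\omega)=\max_{q\in Q_{tk}}\sum_{s=t}^k\big(\pi_sq_s-\omega C_s(q_s)\big).\tag{2}$$

We need two finite families of vectors.

- A nonzero $c\in\{0,\pm1\}^T$ is *alternating* if its nonzero entries alternate in sign.
- A vector $\pi$ is a *tree price* if there is a spanning tree on $\{0,\dots,T\}$ such that each edge $\{a-1,b\}$, with $a\le b$, satisfies $\sum_{s=a}^b\pi_s=\sum_{s=a}^bH_s^{j_s}$. The pieces $j_s$ may depend on the edge.

The tree and the pieces determine $\pi$, so there are finitely many tree prices. For a linear cost, the only one is the vector of marginal costs. Let

$$\mathcal N=\{(c,0):c\text{ alternating}\}\cup\{(\pi,1):\pi\text{ a tree price}\}.$$

A *shift* of $[t,k]$ is a vector $\pm\mathbf 1_{[a,b]}$ with $t\le a\le b\le k$. It is *feasible* at $q\in Q_{tk}$ if a small step from $q$ in that direction stays in $Q_{tk}$.

**Lemma 1.** *A dispatch $q$ is optimal in (2) if and only if the objective has nonpositive directional derivative along every feasible shift at $q$.*

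*Proof.* Necessity is clear. For sufficiency, take $q'\in Q_{tk}$ and write $w=q'-q$ as

$$w=\int_0^\infty\big(\mathbf 1_{\{s:w_s>\theta\}}-\mathbf 1_{\{s:w_s<-\theta\}}\big)\,d\theta.$$

Splitting each level set into maximal intervals expresses $w$ as a finite nonnegative combination of shifts $g$. Each $g_s$ is zero or has the sign of $w_s$. Each $g_s-g_{s-1}$ is zero or has the sign of $w_s-w_{s-1}$. If $g$ violated a constraint of (1) that is tight at $q$, then so would $w$. Thus every $g$ is feasible.

The one-sided derivative of $C_s$ is additive on directions of equal sign. The derivative of the objective along $w$ is therefore the same combination of its derivatives along the shifts, and is nonpositive. By concavity, $q'$ is no better than $q$. ∎

For a vector $\pi$, put $\Pi_0=0$, $\Pi_s=\pi_1+\dots+\pi_s$, and

$$c_s^\theta=\mathbf 1[\Pi_s>\theta]-\mathbf 1[\Pi_{s-1}>\theta],\qquad\theta\in\mathbb R.$$

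The vector $c^\theta$ records where $\Pi$ crosses the level $\theta$, so it is zero or alternating. Its sum over any interval is zero or has the sign of the sum of $\pi$ over that interval. By Lemma 1, a dispatch that is optimal for $(\pi,0)$ is optimal for every $(c^\theta,0)$. Consequently,

$$\pi=\int c^\theta\,d\theta,\qquad h_{tk}(\pi,0)=\int h_{tk}(c^\theta,0)\,d\theta.\tag{3}$$

**Lemma 2.** *Let $y\ge0$ be weights on ON intervals.*

*(i) A vector $x$ can be written as $\sum y_{tk}q^{tk}$ with $q^{tk}\in Q_{tk}$ if and only if $c^\intercal x\le\sum y_{tk}h_{tk}(c,0)$ for every alternating $c$.*

*(ii) In that case, the least production cost of such a decomposition equals $\pi^\intercal x-\sum y_{tk}h_{tk}(\pi,1)$ for some tree price $\pi$.*

*Proof.* (i) Necessity follows from (2). Conversely, (3) extends the assumed inequalities to $\pi^\intercal x\le\sum y_{tk}h_{tk}(\pi,0)$ for every $\pi$. The right-hand side is the support function of the compact convex set $\sum y_{tk}Q_{tk}$, so $x$ lies in that set.

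(ii) Take a decomposition minimizing $\sum y_{tk}\sum_{s=t}^kC_s(q_s^{tk})$. By linear programming duality, there is a price $\pi$ at which every $q^{tk}$ with $y_{tk}>0$ is optimal in (2) with $\omega=1$. Every such price gives the stated equality. By Lemma 1, these prices are the solutions of a system of inequalities, each of which bounds some $\Pi_b-\Pi_{a-1}$ above or below by a sum $\sum_{s=a}^bH_s^{j_s}$.

Start from any solution and from the tree with node set $S=\{0\}$. Add a common amount to all $\Pi_j$ with $j\notin S$, until an inequality linking $S$ to its complement first becomes tight. If there is no linking inequality, choose $s$ with exactly one of $s-1,s$ in $S$, and move until $\pi_s=H_s^1$. Add the corresponding edge and node to the tree. Each step preserves feasibility and the earlier equalities. After $T$ steps, $\pi$ is a tree price. ∎

With $y$ and $z$ indexed by admissible intervals, consider the constraints

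$$y,z\ge0,\quad\sum_k(y_{1k}+z_{1k})=1,\quad \sum_ky_{tk}=\sum_jz_{j,t-1},\quad\sum_kz_{tk}=\sum_jy_{j,t-1}\quad(2\le t\le T).\tag{4}$$

**Theorem 1.** *For every generator of Section II-B, the convex hull of the feasible points $(f,x,y,z)$ is described by (4) and*

$$\pi^\intercal x-\omega f\le\sum_{t,k}h_{tk}(\pi,\omega)\,y_{tk},\qquad(\pi,\omega)\in\mathcal N.\tag{5}$$

*Proof.* Validity follows from (2). Suppose a point satisfies (4) and (5). Lemma 2 gives dispatches $q^{tk}$ with weighted sum $x$ and weighted cost at most $f$. Constraints (4) define a unit flow in an acyclic network whose paths are the commitments, so $(y,z)$ is a convex combination of commitments. Use $q^{tk}$ whenever one of them contains the ON interval $[t,k]$. Add the surplus of $f$ over the weighted cost to the cost variable of each. The resulting feasible points average to the given point. ∎

*Remark 2.* For alternating $c$, the coefficients are explicit. Write $c_s=A_s-A_{s-1}$ with $A_0,\dots,A_T\in\{0,1\}$. Then $h_{tk}(c,0)$ is the minimum of

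$$\sum_{s=t}^k\Big[\overline P_s^{tk}(\lambda_s-\lambda_{s-1})^+-\underline P_s(\lambda_{s-1}-\lambda_s)^+\Big]+\sum_{s=t}^{k-1}\Big[V_{s+1}^u(\lambda_s-A_s)^++V_{s+1}^e(A_s-\lambda_s)^+\Big]$$

over binary $\lambda$ with $\lambda_{t-1}=A_{t-1}$ and $\lambda_k=A_k$. Indeed, for real $\lambda$ this is the dual of (2). Its objective is affine on the cells cut out by the hyperplanes $\lambda_s=\lambda_{s-1}$ and $\lambda_s=A_s$, and these cells have binary vertices. A two-state recursion evaluates the minimum in $O(T)$ operations.

## IV. Formulations Without Interval Variables

From now on we use the following condition, with the last two inequalities required for $t\ge2$:

$$\underline P_t\le\min\{\overline P_t,\overline V_t^u,\overline V_t^e\},\qquad \overline V_t^u\le\underline P_{t-1}+V_t^u,\qquad \overline V_{t-1}^e\le\underline P_t+V_t^e.\tag{S}$$

For constant symmetric parameters it amounts to $\underline P\le\overline V\le\underline P+V$, which includes the setting of [10]. Under (S), running at minimum output is feasible on every interval. Thus $h_{tk}$ is defined for all $t\le k$, whether or not $[t,k]$ is admissible.

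A fractional point $(u,v,e)$ does not determine $y$, because start-ups can be paired with shut-downs in many ways. We show that, without a max-up time limit, one pairing maximizes the right-hand sides of all the inequalities (5) at once.

### A. Pairing start-ups with shut-downs

Set $h_{ab}=0$ for $a>b$. For $a\le b$, define

$$\Delta_{ab}=h_{ab}-h_{a+1,b}-h_{a,b-1}+h_{a+1,b-1},$$

where every term is evaluated at the same $(\pi,\omega)$. Telescoping gives $h_{tk}=\sum_{t\le a\le b\le k}\Delta_{ab}$. Hence

$$\sum_{t,k}h_{tk}y_{tk}=\sum_{a\le b}\Delta_{ab}Y_{ab},\qquad\text{where }Y_{ab}=\sum_{t\le a,\ k\ge b}y_{tk}.\tag{6}$$

**Lemma 3.** *Under (S), $\Delta_{ab}(\pi,\omega)\ge0$ whenever $a<b$.*

*Proof.* Let $q\in Q_{a,b-1}$ and $q'\in Q_{a+1,b}$ be optimal. Extend them by $q_b=\underline P_b$ and $q'_a=\underline P_a$. By (S),

$$q_{b-1}-q_b\le\overline V_{b-1}^e-\underline P_b\le V_b^e,\qquad q_b-q_{b-1}\le\overline V_b^u-\underline P_{b-1}\le V_b^u.$$

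Also $q_b\le\overline P_b^{ab}$, so the extended $q$ lies in $Q_{ab}$. The symmetric argument applies to $q'$.

Constraints (1) are preserved by componentwise maxima and minima. Thus $\max(q,q')\in Q_{ab}$. The restriction of $\min(q,q')$ to $[a+1,b-1]$, if that interval is nonempty, lies in $Q_{a+1,b-1}$. It inherits the start-up limit from $q'$ and the shut-down limit from $q$.

In every period, these two dispatches use the same output values as the two original ones. Their total profit is therefore $h_{a,b-1}+h_{a+1,b}$, and it is at most $h_{ab}+h_{a+1,b-1}$. ∎

It remains to make all $Y_{ab}$ large simultaneously. Consider finitely many supplies $\alpha_t\ge0$ and demands $\beta_k\ge0$, indexed by integers, with equal totals. A *plan* is a matrix $y\ge0$ with row sums $\alpha$ and column sums $\beta$.

**Lemma 4.** *(i) Suppose only pairs with $k\ge r_t$ may be used. A plan exists if and only if*

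$$\sum_{t:r_t\ge s}\alpha_t\le\sum_{k\ge s}\beta_k\quad\text{for all }s.\tag{7}$$

*In that case every plan satisfies*

$$Y_{ab}\le\min_{s\le b}\Big\{\sum_{k\ge s}\beta_k-\sum_{t>a,\ r_t\ge s}\alpha_t\Big\},\tag{8}$$

*and one plan attains equality for all integers $a,b$.*

*(ii) If instead only pairs with $k\le d_t$ may be used, the same holds with (7) and (8) replaced by*

$$\sum_{t:d_t\le s}\alpha_t\le\sum_{k\le s}\beta_k\quad\text{for all }s,\tag{9}$$

$$Y_{ab}\le\min_{s\ge b}\Big\{\sum_{b\le k<s}\beta_k+\sum_{t\le a,\ d_t\ge s}\alpha_t\Big\}.\tag{10}$$

*In both cases, the extremal plan has no more positive entries than there are supplies and demands together.*

*Proof.* (i) A supply with $r_t\ge s$ can serve only demands $k\ge s$. This proves that (7) is necessary. It also gives, for $s\le b$,

$$Y_{ab}\le Y_{as}=\sum_{k\ge s}\beta_k-\sum_{t>a,\ k\ge s}y_{tk}\le\sum_{k\ge s}\beta_k-\sum_{t>a,\ r_t\ge s}\alpha_t.\tag{11}$$

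Now assume (7). Process the demands in increasing order of $k$. Serve each from the remaining supplies with $r_t\le k$, taking the largest $t$ first. By (7) and the equality of totals, $\sum_{r_t\le k}\alpha_t\ge\sum_{j\le k}\beta_j$, so every demand is met. Each assignment exhausts a supply or a demand, which bounds the number of positive entries.

Fix $a,b$. Let $s-1$ be the last demand before $b$ that is served from some $t\le a$. If there is none, take $s\le b$ below all demands and all $r_t$. In either case $Y_{ab}=Y_{as}$. By the priority rule, every supply with $t>a$ and $r_t<s$ is exhausted before demand $s$ is reached. Both inequalities in (11) are therefore equalities.

(ii) Negate all indices, so that $k\le d_t$ becomes $-k\ge-d_t$. Part (i) gives (9) and the bound

$$\sum_{t>a,\ k<b}y_{tk}\le\min_{s\ge b}\Big\{\sum_{k<s}\beta_k-\sum_{t\le a,\ d_t<s}\alpha_t\Big\},$$

with one plan attaining it for all $a,b$. For every plan, $Y_{ab}$ equals the left-hand side plus $\sum_{t\le a}\alpha_t-\sum_{k<b}\beta_k$. This yields (10). ∎

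### B. Generators without a max-up time limit

The commitment constraints are

$$v_1=u_1,\quad e_1=1-u_1,\quad u_t-u_{t-1}=v_t-e_t\ \ (2\le t\le T),\quad v,e\ge0,\tag{12}$$

$$\sum_{t:\ t\le s<t+L_t}v_t\le u_s\qquad(1\le s\le T),\tag{13}$$

$$\sum_{t:\ t\le s<t+\ell_t}e_t\le1-u_s\qquad(1\le s\le T).\tag{14}$$

For $a\le b$, define

$$M_{ab}(u,v)=\min_{a\le s\le b}\Big\{u_s-\sum_{t:\ a<t\le s<t+L_t}v_t\Big\}.\tag{15}$$

For a commitment, $M_{ab}$ indicates whether the generator is on throughout $[a,b]$. Note that $M_{aa}=u_a$.

**Theorem 2.** *Suppose the generator satisfies (S) and has no max-up time limit. Then $\operatorname{conv}(\mathcal X)$ is described by (12)–(14) and*

$$\pi^\intercal x-\omega f\le\sum_{1\le a\le b\le T}\Delta_{ab}(\pi,\omega)\,M_{ab},\qquad(\pi,\omega)\in\mathcal N.\tag{16}$$

*The convex hull of the feasible points $(x,u,v,e)$ is obtained by keeping only the members of (16) with $\omega=0$, that is, those with alternating $\pi$.*

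This is a linear description. By Lemma 3, each inequality (16) is equivalent to the finitely many linear inequalities obtained by choosing one term from every minimum (15).

*Proof.* Write $e_{T+1}=u_T$ and $v_{T+1}=1-u_T$. For $1\le t,k\le T$, take the supplies $\alpha_t=v_t$ and demands $\beta_k=e_{k+1}$. By (12),

$$\sum_{k\ge s}\beta_k-\sum_{t>s}\alpha_t=u_s\qquad(1\le s\le T).\tag{17}$$

The case $s=1$ shows that the totals agree. Since $r_t\ge t$, identity (17) has three further consequences.

- Condition (7) is exactly (13).
- Every plan has $Y_{aa}=u_a$.
- For $a\le b$, the bound (8) equals $M_{ab}$. Its terms with $a\le s\le b$ are those of (15), and its terms with $s<a$ are no smaller than the term with $s=a$.

In the same way, (14) is the condition for a plan $z$ on admissible OFF intervals, with supplies $e_t$ and demands $v_{k+1}$.

For validity, take a point of $\mathcal X$. Its ON and OFF intervals form plans, so (12)–(14) hold. By (5), (6), Lemma 3, and (8),

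$$\pi^\intercal x-\omega f\le\sum_{a\le b}\Delta_{ab}Y_{ab}\le\sum_{a\le b}\Delta_{ab}M_{ab}.$$

For completeness, take a point satisfying (12)–(14) and (16). Let $y$ be the extremal plan of Lemma 4(i), and let $z$ be any plan for the OFF intervals. Their row and column sums give (4). Since $Y_{ab}=M_{ab}$, identity (6) turns (16) into (5). By Theorem 1, $(f,x,y,z)$ is a convex combination of feasible points. The same combination reproduces $v$ and $e$, which are the row sums of $y$ and $z$, and hence $u$ by (12).

The last statement follows because the inequalities with $\omega=1$ hold once $f$ is large enough. ∎

The theorem also describes the polytope with a single type of binary variable, which is studied in [12].

**Corollary 1.** *Under the hypotheses of Theorem 2, the hull in the variables $(f,x,u)$ is obtained by substituting $v_1=u_1$, $e_1=1-u_1$, and, for $t\ge2$, $v_t=(u_t-u_{t-1})^+$ and $e_t=(u_{t-1}-u_t)^+$.*

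*Proof.* For $t\ge2$, subtracting $\min\{v_t,e_t\}$ from both variables preserves (12)–(14). It leaves $M_{aa}$ unchanged and decreases no $M_{ab}$. By Lemma 3, it preserves (16). ∎

### C. Generators with a max-up time limit

With a max-up time limit, no single pairing need be best for all inequalities. We therefore divide the admissible ON intervals into groups to which Lemma 4 applies.

Suppose $W_t=\overline L_t-L_t+1$ takes $m$ distinct values. In [1], the max-up time is constant and $L_t\in\{1,L\}$, apart from the initial interval, so $m\le3$.

For each value $W$, cut $[1,T]$ into blocks of length $W$, starting from the right end. If $W_t=W$, the window $[r_t,d_t]$ either has length $W$ or is a suffix of the last block. It is therefore a suffix of one block followed by a possibly empty prefix of the next. For each $W$ and each of its blocks $B$, form two groups:

- Type (i) contains the intervals $[t,k]$ with $W_t=W$, $r_t\in B$, $k\in B$, and $k\ge r_t$.
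- Type (ii) contains those with $W_t=W$, $r_t\notin B$, $d_t\in B$, $k\in B$, and $k\le d_t$.

These groups partition the admissible ON intervals. For a group $F$, let $\alpha_t^F$ indicate that an interval of $F$ begins at $t$, and let $\beta_k^F$ indicate that one ends at $k$. Each $t$ occurs in at most two groups and each $k$ in at most $2m$. So there are at most $(2m+2)T$ new variables.

Put $M_{aa}=u_a$. For $a<b$, redefine $M_{ab}$ as the sum, over all groups, of the bound (8) or (10), according to the type.

**Theorem 3.** *Under (S), the convex hull of the feasible points $(f,x,u,v,e,\alpha,\beta)$ is described by (12), (14), (16) with the redefined $M_{ab}$, condition (7) or (9) for each group, and*

$$\alpha,\beta\ge0,\qquad\sum_t\alpha_t^F=\sum_k\beta_k^F,\qquad\sum_F\alpha_t^F=v_t,\qquad\sum_F\beta_k^F=e_{k+1},$$

*where $e_{T+1}=u_T$.*

*Proof.* A feasible point defines a plan in each group. Lemma 4 gives (7) or (9), and also $Y_{ab}\le M_{ab}$. Validity follows from (5), (6), and Lemma 3.

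Conversely, given a solution of the system, let $y$ be the sum of the extremal plans of the groups. It has row sums $v_t$ and column sums $e_{k+1}$. Hence $Y_{aa}=u_a$ by (17), and $Y_{ab}=M_{ab}$ for $a<b$ by Lemma 4. Constraint (14) supplies a plan $z$. As in Theorem 2, (16) becomes (5), and Theorem 1 completes the proof. ∎

*Remark 3.* The time-dependent start-up and shut-down costs of [1] are linear in $z$ and $y$, so Theorem 1 covers both. The proofs of Theorems 2 and 3 accept any plan $z$. They therefore also cover arbitrary time-dependent start-up costs, provided (14) is replaced by $z\ge0$ and its row and column equations.

## V. An Iterative Algorithm for Exact Convex Hull Prices

### A. The separation network

Fix weights $y$ and an output vector $x$, and put $x_0=x_{T+1}=0$. Create hub nodes $0,\dots,T$, where hub $s$ has supply $x_{s+1}-x_s$. For each interval with $y_{tk}>0$, add the following arcs.

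- A path from hub $t-1$ to hub $k$ has new inner nodes and one arc for each period $s\in[t,k]$. That arc carries a flow $\xi\in[y_{tk}\underline P_s,\,y_{tk}\overline P_s^{tk}]$ at the convex cost $y_{tk}C_s(\xi/y_{tk})$.
- For $t\le s<k$, an arc of zero cost goes from hub $s$ to the inner node between periods $s$ and $s+1$. Its flow lies between $-y_{tk}V_{s+1}^e$ and $y_{tk}V_{s+1}^u$.

Conservation at the inner nodes expresses the ramping limits. Conservation at the hubs says that the path flows in period $s$ sum to $x_s$. Feasible flows are thus exactly the decompositions of Lemma 2, with the same cost.

In the setting of Theorem 2, the extremal plan has at most $2T$ positive entries. The network then has $O(T^2)$ nodes and, after splitting the costs into pieces, $O(NT^2)$ arcs. The corresponding test in [1] is a linear program with $O(NT^3)$ constraints.

### B. The algorithm

Represent each generator in the variables of Theorem 2 if it applies, otherwise in those of Theorem 3, and otherwise in those of Theorem 1.

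**Algorithm 1.**

1. Form $(P)$ without the inequalities (5) and (16). Add valid bounds on each $x$ and a valid lower bound on each $f$.
2. Solve the linear program and record its dual vector $\gamma$.
3. For each generator, obtain $y$ from Lemma 4, or directly from the solution in the case of Theorem 1. Solve the flow problem of Section V-A.
4. Whenever the flow is infeasible or costs more than $f$, add a violated linear inequality from (5) or (16).
5. If nothing was added, return $\gamma$. Otherwise go to Step 2.

**Theorem 4.** *Each of the descriptions in Theorems 1–3 can be separated in strongly polynomial time. Algorithm 1 stops after finitely many iterations and returns a convex hull price.*

*Proof.* The constraints other than (5) and (16) are checked directly. For the weights in Step 3, the right-hand sides of (5) and (16) agree.

Suppose the flow is infeasible. By Hoffman's theorem [24], some node set has a supply exceeding the largest net outflow allowed by the arc bounds. A maximum-flow computation finds such a set. Let $S$ be its set of hubs. Its supply is $\sum_{s\in S}(x_{s+1}-x_s)=c^\intercal x$, where $c_s=\mathbf 1[s-1\in S]-\mathbf 1[s\in S]$. Every point of $\sum y_{tk}Q_{tk}$ respects the outflow bound. Hence $c^\intercal x>\sum y_{tk}h_{tk}(c,0)$, and $c$ is alternating.

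Suppose the flow is feasible, and compute one of minimum cost. If its cost is at most $f$, the point lies in the hull, as in the proof of Theorem 1. Otherwise, list the feasible shifts of its dispatches and solve the difference system of Lemma 2(ii) by shortest paths. The procedure in that proof gives a tree price whose inequality is violated.

To write (16) as a violated linear inequality, choose the smallest term in each minimum. Each coefficient $h_{ab}$ is found by a minimum-cost circulation on a single path with all hubs merged. All these flow problems have strongly polynomial algorithms [24].

The family of linear inequalities is finite and none is added twice, so the algorithm stops. Its last solution is feasible for $(P)$ and optimal for a relaxation of $(P)$. Remark 1 then applies. ∎

### C. The inequalities that pricing needs

Call the number of nonzero entries of an alternating vector its *order*. For linear costs, the shape of the price curve bounds the order that is needed.

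**Theorem 5.** *Consider any set of generators that satisfy (S) and have linear costs $C_{it}(x)=G_{it}+H_{it}x$. Suppose that, at some convex hull price $\gamma^*$, the margin $\mu_{it}=(E_i^\intercal\gamma^*)_t-H_{it}$ of each such generator changes sign at most $K_i$ times, zeros being ignored.*

*For these generators, set $f_i=\sum_t(G_{it}u_{it}+H_{it}x_{it})$ in $(P)$, and keep from (16) only the inequalities with $\omega=0$ and order at most $K_i+1$. Then every optimal dual vector of the resulting program is a convex hull price.*

*Proof.* Fix such a generator and apply (3) to its margin $\mu$. The horizon splits into at most $K_i+1$ stretches on which the partial sums of $\mu$ are monotone. Each level is crossed at most once per stretch, so every $c^\theta$ has order at most $K_i+1$.

Take a point of the reduced description, with extremal plan $y$. By (3) and (6),

$$\mu^\intercal x=\int(c^\theta)^\intercal x\,d\theta\le\sum_{t,k}y_{tk}h_{tk}(\mu,0).$$

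The right-hand side is attained by a point of the hull with the same $(u,v,e)$. The reduced description therefore gives the true maximum profit at $\gamma^*$. Its dual function agrees with $\mathcal L$ there, so the optimal value is unchanged and Remark 1 applies. ∎

For example, if the price stays above the marginal cost all day, inequalities with a single output variable suffice, however long the horizon is.

## VI. Examples and Limits of the Description

Consider constant parameters with ramp rate $V$ in both directions. Let the start-up and shut-down limits be $\underline P+R\le\overline P$, with $0\le R\le V$. Write $\tilde x_t=x_t-\underline Pu_t$, and take $t$ far from the ends of the horizon.

On an ON interval $[a,b]$ containing $t$, the largest value of $\tilde x_t$ is $g(\min\{t-a,b-t\})$, where $g(j)=\min\{\overline P-\underline P,R+jV\}$. The corresponding inequality of order one is

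$$\tilde x_t\le Ru_t+\sum_{j\ge1}\big(g(j)-g(j-1)\big)M_{t-j,t+j}.$$

For $R=0$ and $\overline P-\underline P\ge2V$, an inequality of order four is

$$(\tilde x_{t+2}-\tilde x_t)+(\tilde x_{t+4}-\tilde x_{t+3})\le V\big(M_{t+1,t+3}+M_{t+3,t+5}+M_{t,t+6}\big).$$

Adding the two inequalities of order two would give the weaker term $M_{t,t+4}$ in place of $M_{t,t+6}$. The improvement arises because a generator that makes all three upward steps needs more time to ramp down before it stops.

The next two results are proved in the Appendix. The first shows that, up to a polynomial factor, the count of $2^{T+1}-2$ alternating vectors cannot be reduced. The second shows that a max-up time limit destroys the $\pm1$ pattern in the original variables.

**Proposition 1.** *For even $T\ge6$, there is a generator covered by Theorem 2 for which every linear description of the hull in $(x,u,v,e)$ uses $\Omega(2^T/T^{3/2})$ different alternating vectors as output coefficients, up to scaling. Its parameters are constant, with the start-up and shut-down limits removed at the ends of the horizon.*

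**Proposition 2.** *For every $\rho>0$, there is a generator satisfying (S), with $T=5$ and max-up time 4, for which every linear description of the hull in $(x,u,v,e)$ contains an inequality whose coefficients of $x_2$ and $x_4$ have ratio $\rho:1$.*

## VII. Conclusion

We have described the convex hull of a ramp-constrained generator in its original variables, under condition (S) and without a max-up time limit. The description allows hourly parameters, flexible min-up/-down times, and convex piecewise linear costs. With additional commitment variables, it extends to all generators of [1], and it gives exact convex hull prices through flow-based separation. The results are theoretical: we have not bounded the number of iterations of Algorithm 1 by a polynomial, nor tested it on market data.

## Appendix: Proofs of Propositions 1 and 2

In both proofs we fix $(u,v,e)$ and study the resulting section of the hull in the variables $x$. Any linear description of the hull restricts to a description of this section.

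*Proof of Proposition 1.* Take $\underline P=0$, $\overline P=2T$, unit ramp rates, and unit min-up/-down times. Let the start-up and shut-down limits be zero, except that $\overline V_1^u=\overline V_T^e=\overline P$. Fix $(u,v,e)$ as the average of the two commitments whose only ON intervals are $[1,T]$ and $[2,T-1]$. These two intervals form the extremal plan. By the proof of Theorem 2, the section is $\tfrac12(Q_{1,T}+Q_{2,T-1})$, which is full-dimensional.

Put $\delta_s=x_{s+1}-x_s$, $n=T-3$, and $a=(n+1)/2$. For a set $A\subseteq[2,T-2]$ of size $a$, the function $\sum_{s\in A}\delta_s$ has an alternating coefficient vector.

On $Q_{1,T}$, this function is maximized exactly when $\delta_s=1$ on $A$. All other constraints can be slack. The optimal face has dimension $T-a$, and its directions are those with $\delta_s=0$ on $A$.

On $Q_{2,T-1}$, the $n$ increments $\delta_2,\dots,\delta_{T-2}$ sum to zero, so the function is at most $n-a=a-1$. Consider the increments $(a-1)/a$ on $A$ and $-1$ elsewhere. Since $a$ and $a-1$ are coprime, no nonempty proper subcollection sums to zero. Exactly one of the $n$ cyclic rotations therefore has all proper partial sums positive, namely the one starting just after the smallest partial sum. The rotations of $A$ are distinct because $a$ and $n$ are coprime. Thus $\binom na/n$ sets $A$ have this positivity property.

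For such a set, the increments define an optimal dispatch. It has slack in the output bounds of the inner periods and in the ramping limits on $A$. The optimal face therefore contains an $(a-1)$-dimensional space of directions with increments supported on $A$. This space meets the previous direction space only in zero.

The optimal face of the section consequently has dimension $T-1$, so it is a facet. Different sets $A$ give different alternating vectors, and $\binom na/n=\Omega(2^T/T^{3/2})$. ∎

*Proof of Proposition 2.* Let the minimum outputs and all start-up and shut-down limits be zero. Take $\overline P=(0,1,0,\rho,0)$, ramp rates $\max\{1,\rho\}$, and unit min-up/-down times. Fix

$$u=\tfrac12(1,2,1,2,1),\qquad v=\tfrac12(1,1,0,1,0),\qquad e=\tfrac12(1,0,1,0,1).$$

The OFF intervals $[1,1]$, $[3,3]$, and $[5,5]$, each with weight $\tfrac12$, form a plan $z$. ON intervals begin at $1,2,4$ and end at $2,4,5$, each with weight $\tfrac12$. The interval $[1,5]$ is too long. By Birkhoff's theorem [24], the plans $y$ are one half of the convex combinations of the three matchings

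$$\{[1,4],[2,2],[4,5]\},\qquad\{[1,2],[2,5],[4,4]\},\qquad\{[1,2],[2,4],[4,5]\}.$$

Output is zero at both ends of every ON interval. The first matching allows output only in period 2, the second only in period 4, and the third none. By Theorem 1, the section is the triangle

$$x_1=x_3=x_5=0,\qquad x_2,x_4\ge0,\qquad\rho x_2+x_4\le\rho/2.$$

Some inequality of any description must define its slanted edge. ∎
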